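# The Exact Cost of Guessing the Context in Counterfactual Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation is meant to make a representation invariant to a spurious context. Mouli, Zhou and Ribeiro showed by example that it can fail when the augmenting machine assumes the most likely context of each input. In this work, we determine how large the failure can be and when it occurs. For every guessing machine, every tolerance on the augmentation constraints and every closed convex restriction on confounding, we give a formula for the worst-case probability that invariance is violated. The formula is exact for continuous inputs, and exact up to a term proportional to the largest point mass for discrete inputs under overlap. We then characterize the mechanisms for which guessing the most likely context is harmless. In additive noise models, the necessary and sufficient condition is log-concavity of the noise. Finally, we show that one suitably chosen guess per input suffices for invariance, and that sampling from the posterior is minimax optimal.

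## 1 Introduction

A predictor that relies on a spurious feature can fail out of distribution (OOD). Counterfactual invariance [Veitch et al., 2021] excludes such reliance: the prediction must not change when only the spurious context changes. Counterfactual data augmentation (CDA) pursues this property by having annotators or generative models rewrite each input under other contexts [Kaushik et al., 2020].

The context is usually unobserved, so whoever rewrites an input must first guess it. Mouli et al. [2022], the work closest to ours, studied machines that use the maximum a posteriori (MAP) guess. They proved that the resulting constraints are implied by counterfactual invariance, and gave a model with four inputs in which they are strictly weaker. Their theorem does not bound the violation, identify the models in which it occurs, or cover other guessing rules.

Later work addresses neighboring questions. Feder et al. [2023] and Bai et al. [2025] bound OOD risk when the counterfactuals are approximate or noisy. Bharti et al. [2023] bound violations of group fairness when the sensitive attribute is predicted. Fawkes and Evans [2023] show that independence constraints give no bound on the probability of violating counterfactual invariance. To our knowledge, the three questions left by Mouli et al. have remained open.

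In this work, we answer them for finitely many contexts.

* **Size of the failure (Theorem 1).** We compute the worst-case violation for any machine. For continuous inputs with no confounding and exact constraints, it is the *smallest* of the machine's per-context miss rates. For MAP guesses it can approach $1-1/k$ with $k$ contexts.
* **Models that fail (Theorems 2 and 3).** MAP guessing is governed by a cyclic inequality between likelihoods. In additive models, it yields invariance for all shifts and priors if and only if the noise is log-concave on its support.
* **Machines that succeed (Theorem 4).** Under overlap, it suffices to guess one fixed context whenever that context is possible. Posterior sampling has the best worst-case guarantee.

## 2 Counterfactual Invariance and Its Violation

**Structural causal model.** We consider structural causal models (SCMs) $X=f(Z,U)$. The input $X$ lies in a standard Borel space $\mathcal X$. The context $Z$ lies in $[k]=\{1,\dots,k\}$, with $k\ge2$ and $\pi_z=P(Z=z)>0$. The *unit* $U$ collects all other exogenous variables, including content and noise. Labels are functions of $U$.

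We write
$$\mu_z=P(X\in\cdot\,,Z=z),\qquad P_z=\mu_z/\pi_z,\qquad p(z\mid x)=P(Z=z\mid X=x),$$
and call $\mu=(\mu_z)_z$ the *factual law*.

**Confounding.** The context may depend on the unit. Let $e(U)=(P(Z=z\mid U))_{z\in[k]}$, and fix a closed convex set $K$ of probability vectors that contains $\pi$. We denote by $\mathcal M(\mu,K)$ the class of SCMs with factual law $\mu$ and $e(U)\in K$ almost surely. The choice $K=\{\pi\}$ means $Z\perp U$, and the full simplex allows arbitrary confounding. Restrictions of this kind are standard in sensitivity analysis [Tan, 2006].

**Counterfactual-invariant representations.** The version of a unit under context $z$ is $X(z)=f(z,U)$.

**Definition 1 (Violation).** For a measurable $\Gamma:\mathcal X\to\mathbb R^d$, let $D_\Gamma$ be the event that $\Gamma(X(1)),\dots,\Gamma(X(k))$ are not all equal. The *violation* of $\Gamma$ is $V(\Gamma)=P(D_\Gamma)$.

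A representation is counterfactual-invariant exactly when $V(\Gamma)=0$. For $k=2$, the quantity $1-V$ is the degree of invariance of Fawkes and Evans [2023]. The error rates of a classifier built on $\Gamma$ under any two interventions $do(Z=z)$ differ by at most $V(\Gamma)$, since its predictions agree outside $D_\Gamma$.

## 3 Example: Guessing the Sentiment of a Review

**Structural causal model for reviews.** Let the sentiment $Z$ and the helpfulness $Y$ be fair binary variables. A reviewer is plain with probability $0.6$ and ironic otherwise. These three variables are independent, and the input consists of a tone and a length.

| Reviewer | $Z$ | Tone | Length |
|---|---|---|---|
| plain | like | positive | long iff helpful |
| plain | dislike | negative | long iff helpful |
| ironic | like | negative | long iff helpful |
| ironic | dislike | positive | long iff not helpful |

**Augmentation with the most likely context.** Length is independent of the pair (tone, $Z$), so a MAP machine takes the tone literally. Given that guess, it concludes that the reviewer is plain. It therefore rewrites every review by reversing the tone and keeping the length.

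The representation $\Gamma=\text{length}$ meets all these constraints, yet $V(\Gamma)=0.4$. As a classifier, it has error $0$ under $do(Z=\text{like})$ and error $0.4$ under $do(Z=\text{dislike})$.

**Augmentation with a fixed context.** A machine that always guesses "like" is less accurate. However, it reads negative reviews as ironic, and its rewrites of them change the length. It thus supplies the constraints that the MAP machine omits. What matters is whether each unit is read correctly in *at least one* of its versions.

## 4 CDA by an Arbitrary Guessing Machine

**Definition 2 (Guessing machine).** A guessing machine is a Markov kernel $q(z\mid x)$ with $q(z\mid x)=0$ whenever $p(z\mid x)=0$. Its *miss rate* in context $z$ is
$$\varepsilon_z=P\big(q(z\mid X)=0\mid Z=z\big).$$
The MAP machine puts all its mass on $z^{\rm MAP}(x)$, the smallest maximizer of $p(\cdot\mid x)$.

**Definition 3 (Augmentation loss).** Given $X$, the machine draws $\hat Z\sim q(\cdot\mid X)$, draws $\hat U$ from $P(U\mid X,Z=\hat Z)$, and outputs $f(z,\hat U)$ for all $z\in[k]$. The *loss* $L_q(\Gamma)$ is the probability that some output has a representation different from $\Gamma(X)$.

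The condition $L_{\rm MAP}(\Gamma)=0$ is the Guess-CDA-invariance of Mouli et al. Their theorem states that $V=0$ implies $L_{\rm MAP}=0$ and that the converse can fail.

Let $r(x,z)=q(z\mid x)/p(z\mid x)$, with $0/0=0$. The law of $(X,\hat Z,\hat U)$ has density $r$ with respect to that of $(X,Z,U)$. Since $X=f(\hat Z,\hat U)$ is itself one of the outputs,
$$L_q(\Gamma)=E\big[r(X,Z)\,\mathbf 1_{D_\Gamma}\big].\tag{1}$$

**The size of the failure.** We want to compute
$$W(q,\delta)=\sup\{V(\Gamma):\ \text{the SCM lies in }\mathcal M(\mu,K),\ L_q(\Gamma)\le\delta\}.$$
Let $R_z$ be the quantile function of $r(X,z)$ given $Z=z$, and put $\Phi_z(m)=\pi_z\int_0^{m/\pi_z}R_z(s)\,ds$ for $0\le m\le\pi_z$. Define
$$\beta(q,\delta)=\max\Big\{t\in[0,1]:\ \exists\,a,b\in K,\ \ ta+(1-t)b=\pi,\ \ \sum_z\Phi_z(ta_z)\le\delta\Big\}.\tag{2}$$
The maximum exists by compactness, since $t=0$ is feasible.

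**Theorem 1 (Worst-case violation).** *Fix any factual law $\mu$, set $K$, machine $q$ and $\delta\ge0$.*

**(a)** *$W(q,\delta)\le\beta(q,\delta)$.*

**(b)** *If $X$ has no point masses, then $W(q,\delta)=\beta(q,\delta)$. For any context $z_0$, the supremum is attained by an SCM and a binary $\Gamma$ such that $\Gamma(X)\perp Z$ and, for some binary label, $\Gamma$ has error $\beta(q,\delta)$ under $do(Z=z_0)$ and error $0$ under every other $do(Z=z)$.*

**(c)** *Let $\alpha=\max_{x,z}P(X=x,Z=z)$ and $\lambda=\min_{a\in K}\min_z a_z$. If $\lambda>0$, then $W(q,\delta)\ge\beta(q,\delta)-4k\alpha/\lambda$.*

The proof, in Appendix A.1, has two parts. For the upper bound, we apply (1) and average $e(U)$ over $D_\Gamma$ and over its complement. For the lower bounds, we bisect the input space and build an SCM whose units cross the bisection only at the input–context pairs with the smallest weights $r$.

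For exact constraints, the formula simplifies.

**Corollary 1.**

**(a)** *Without confounding, $\beta(q,0)=\min_z\varepsilon_z$. With arbitrary confounding, $\beta(q,0)=\sum_z\pi_z\varepsilon_z$.*

**(b)** *Suppose $X$ has no point masses. Then $L_q=0$ implies counterfactual invariance in every unconfounded SCM with factual law $\mu$ if and only if $\varepsilon_z=0$ for some $z$.*

**(c)** *Over all SCMs with prior $\pi$ and all $\Gamma$ with $L_{\rm MAP}(\Gamma)=0$, the supremum of $V(\Gamma)$ is $1-\max_z\pi_z$. The supremum over unconfounded SCMs is the same.*

Thus *every* factual law without point masses on which the MAP rule errs in each context admits a counterexample. With $k$ equally likely contexts, a classifier can meet every MAP constraint, have training error below $1/k$, and have OOD error arbitrarily close to $1-1/k$.

The counterexample in the appendix of Mouli et al. has $V=\min_z\varepsilon_z=0.2$, so it attains our bound. Their review example, in contrast, has $\varepsilon_{\rm like}=0$. The constraint missing at a positive review is supplied when a neutral review is augmented, so that example fails only if some inputs are left unaugmented.

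For discrete inputs such as long texts, the correction in Theorem 1(c) is small when every individual input is rare. An efficiently computable exact formula for all finite laws would imply $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *Given a finite factual law with rational probabilities, it is NP-hard to decide whether $W(\mathrm{MAP},0)>0$, even for two equally likely contexts and no confounding.*

**The mechanisms that fail.** We now fix $f$ and the law of $U$, and assume $Z\perp U$. Let $p_z$ be a finite-valued density of $X(z)$ with respect to a common $\sigma$-finite measure. The prior may be supported on any set of at least two contexts. The quantities $V$, $L_{\rm MAP}$ and $\pi_{\min}=\min_z\pi_z$ then refer to that set.

**Definition 4 (Cyclically monotone unit).** A unit is *cyclically monotone* if
$$\prod_z p_{\sigma(z)}(X(z))\le\prod_z p_z(X(z))\quad\text{for every permutation }\sigma\text{ of }[k].\tag{3}$$
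We denote by $N$ the event that the unit is not cyclically monotone.

Condition (3) says that the true matching of a unit's versions to contexts has maximum likelihood. The name comes from convex analysis [Rockafellar, 1966]. For transpositions, (3) is a non-strict form of the counterfactual stability of Oberst and Sontag [2019].

A *padding* of the mechanism replaces $X(z)$ by $(X(z),B_z)$. Here $B_1,\dots,B_k$ are bits added to the unit, each individually uniform and independent of $U$, and the enlarged unit remains independent of $Z$. A padding adds a feature that carries no information about $(X,Z)$. It changes neither the posterior nor $N$.

**Theorem 2 (When MAP guessing is safe).** *For every prior and every $\Gamma$,*
$$V(\Gamma)\le P(N)+L_{\rm MAP}(\Gamma)/\pi_{\min}.$$
*Moreover, $L_{\rm MAP}=0$ implies counterfactual invariance for every prior and every padding if and only if $P(N)=0$.*

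The Gumbel-max SCM of Oberst and Sontag has $P(N)=0$ (Appendix A.4). Hence every finite factual law is compatible with an SCM in which MAP guessing is safe.

For additive models, the class used in the proof of Mouli et al., we obtain a characterization without padding.

**Theorem 3 (Additive models).** *Let $X=s_Z+U$ with $Z\perp U$. Suppose that either*

*(i) $U$ is integer-valued with probability mass function $g$, or*

*(ii) $U$ has a Lebesgue density $g:\mathbb R^n\to[0,\infty)$ for which $\{g>0\}$ is convex.*

*Then the following are equivalent.*

1. *For every $k$, all shifts $s_1,\dots,s_k$ and every prior, $L_{\rm MAP}(\Gamma)=0$ implies that $\Gamma$ is counterfactual-invariant.*
2. *There is a finite-valued log-concave function $G$ with $g(U)=G(U)$ almost surely.*

*When these hold, $V(\Gamma)\le L_{\rm MAP}(\Gamma)/\pi_{\min}$ for all $\Gamma$.*

With Gaussian, Laplace or Poisson noise, MAP augmentation therefore enforces full invariance, however often the guesses are wrong. The noise masses $(0.4,0.2,0.4)$ used by Mouli et al. are not log-concave, which explains their counterexample.

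Cycles longer than two are needed in (3). Put those same masses on $\{0,1,3\}$, and take shifts $0,1,2$ with a uniform prior. The support contains no three-term progression, so (3) holds strictly for every transposition. Yet all three versions of the unit $U=1$ are misread, and $\Gamma(x)=\mathbf 1\{x\ge3\}$ has $L_{\rm MAP}=0$ and $V=0.2$.

## 5 Solution

Mouli et al. recommend either sampling the context from the posterior or considering all likely contexts. These two remedies behave differently. Take equally likely contexts with $P_z=\mathcal N(\pm1,1)$. A machine that discards contexts whose posterior is below a positive threshold has both miss rates positive. By Corollary 1(b), it fails in some unconfounded SCM with this factual law, however small the threshold.

On the other hand, one guess per input can be enough. Call a machine *anchored* at $z_0$ if it guesses $z_0$ whenever $p(z_0\mid x)>0$.

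**Theorem 4 (Machines that enforce invariance).**

**(a)** *Let $q$ be anchored at $z_0$. If $P(Z=z_0\mid U)>0$ almost surely, then $L_q(\Gamma)=0$ if and only if $\Gamma$ is counterfactual-invariant. If $P(Z=z_0\mid U)\ge\lambda>0$ almost surely, then $V(\Gamma)\le L_q(\Gamma)/\lambda$.*

**(b)** *Let $0<\delta<1$. Posterior sampling has $L_q=V$ and $\beta(q,\delta)=\delta$. Every machine has $\beta(q,\delta)\ge\delta$. If $P_1,\dots,P_k$ are linearly independent, equality forces $q(\cdot\mid X)=p(\cdot\mid X)$ almost surely.*

By Theorem 1(b), posterior sampling is minimax optimal for inputs without point masses, for every $K$. Under linear independence it is the only optimal machine. It does require the true posterior, whereas anchoring selects its guess by asking whether one context is possible.

## 6 Conclusions

We computed the worst-case bias that guessing the context introduces into counterfactual data augmentation. For MAP guesses, the bias can approach $1-\max_z\pi_z$, but it vanishes for cyclically monotone mechanisms, including additive models with log-concave noise. Posterior sampling removes it, as does anchoring under overlap.

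Our results concern population losses and finitely many contexts. Like Mouli et al., we assume that the machine generates correct counterfactuals given its guess. The lower bounds describe what the constraints permit, and do not predict which representation a particular training algorithm will select.

## A Appendix

We use two classical results.

* **Lyapunov's theorem** [Lyapunov, 1940]. For finitely many finite nonatomic measures, there is a measurable set that receives exactly half the mass of each.
* **The Prékopa–Leindler inequality** [Prékopa, 1973]. If measurable $F_0,F_1,H:\mathbb R^n\to[0,\infty]$ satisfy $H(\frac{x+y}2)^2\ge F_0(x)F_1(y)$ for all $x,y$, then $(\int H)^2\ge\int F_0\int F_1$.

### A.1 Proof of Theorem 1

We first record the standard rearrangement identity
$$\Phi_z(m)=\min\Big\{\int h(x)\,r(x,z)\,d\mu_z:\ 0\le h\le1,\ \int h\,d\mu_z=m\Big\}.\tag{4}$$
It is immediate for $m\in\{0,\pi_z\}$. Otherwise, let $c=R_z(m/\pi_z)$. Take $h^*=1$ on $\{r<c\}$ and $h^*=0$ on $\{r>c\}$, with a constant value on $\{r=c\}$ chosen to give mass $m$. The objective at $h^*$ is $\Phi_z(m)$. Every feasible $h$ satisfies $(h-h^*)(r-c)\ge0$ pointwise, and integrating proves (4).

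The next lemma combines Lyapunov's theorem with a standard rounding argument.

**Lemma 1.** *Let $\nu_1,\dots,\nu_n$ be finite measures on $\mathcal X$ whose point masses are at most $\alpha$. There is a measurable $A$ with $|\nu_i(A)-\nu_i(\mathcal X)/2|\le n\alpha/2$ for all $i$.*

*Proof.* Let $S$ be the countable set of points charged by some $\nu_i$. The measures are nonatomic on $\mathcal X\setminus S$, so Lyapunov's theorem bisects them there exactly.

Consider the set of $w\in[0,1]^S$ with $\sum_xw_x\nu_i(\{x\})=\nu_i(S)/2$ for all $i$. It contains the constant $1/2$, is convex, and is compact in the product topology. By the Krein–Milman theorem it has an extreme point. This point has at most $n$ coordinates in $(0,1)$, because any $n+1$ such coordinates could be perturbed in two opposite directions while preserving the $n$ equations. Rounding those coordinates to the nearest integer selects a subset of $S$ and changes each sum by at most $n\alpha/2$. ∎

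**(a).** Take an SCM in $\mathcal M(\mu,K)$ and $\Gamma$ with $L_q(\Gamma)\le\delta$. Put $D=D_\Gamma$, $t=P(D)$,
$$a=E[e(U)\mid D],\qquad b=E[e(U)\mid D^c],$$
using $\pi$ if the conditioning event is null. Since $K$ is closed and convex, $a,b\in K$. Also $ta+(1-t)b=\pi$.

The event $D$ is determined by $U$, so $P(D,Z=z)=ta_z$. Thus $h_z(x)=P(D\mid X=x,Z=z)$ has $\mu_z$-integral $ta_z$. By (1) and (4),
$$\delta\ge\sum_z\int h_z(x)\,r(x,z)\,d\mu_z\ge\sum_z\Phi_z(ta_z).$$
Hence $t$ is feasible in (2).

**(b) and (c).** Let $(t,a,b)$ attain (2), and let $h_z$ attain (4) for $m=ta_z$. In case (b), put $\eta=\gamma=0$. In case (c), put $\eta=k\alpha$ and $\gamma=\eta/\lambda$. In both cases $\eta\le\gamma a_z$ for all $z$.

The class $\mathcal M(\mu,K)$ is nonempty: take $U\sim\prod_zP_z$ independent of $Z$, and $f(z,U)=U_z$. A constant $\Gamma$ then gives $W\ge0$. We may therefore assume $t\ge4\gamma$, and we put $\tau=t-2\gamma$.

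*Step 1: splitting the factual law.* The measure $\rho_z=(1-h_z)\mu_z$ has mass $(1-t)b_z$. Apply Lemma 1 to the $2k$ measures $\mu_z,\rho_z$, and write $A_1=A$ and $A_0=A^c$. Put
$$c_z=(1-t)b_z/2+\gamma a_z.$$
For $j\in\{0,1\}$,
$$\rho_z(A_j)\le\frac{(1-t)b_z}2+\eta\le c_z,\qquad
\mu_z(A_j)\ge\frac{\pi_z}2-\eta\ge c_z+\Big(\frac t2-2\gamma\Big)a_z\ge c_z.$$
Both $A_j$ are nonempty, since $\mu_z(A_j)=\pi_z/2$ if $\eta=0$ and $\mu_z(A_j)\ge c_z\ge\eta$ otherwise.

Some convex combination $\rho_{z,j}$ of $\rho_z|_{A_j}$ and $\mu_z|_{A_j}$ therefore has mass exactly $c_z$. Let $\nu_{z,j}=\mu_z|_{A_j}-\rho_{z,j}$. These measures are nonnegative, and
$$\nu_{z,0}+\nu_{z,1}\le h_z\mu_z,\qquad(\nu_{z,0}+\nu_{z,1})(\mathcal X)=\pi_z-2c_z=\tau a_z.\tag{5}$$

The mass of $\nu_{z,1}$ is $\tau a_z/2+(\mu_z(A)-\pi_z/2)$. Write it as $\tau a_z\theta_z$ with $\theta_z\in[0,1]$, taking $\theta_z=1/2$ if $\tau a_z=0$. Since $\eta\le\gamma a_z$,
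$$\tau\,|\theta_z-1/2|\le\gamma.\tag{6}$$

*Step 2: constructing the SCM.* We specify each unit by its list of responses, as in Balke and Pearl [1994]. The use of a bit that flips across contexts follows the binary example of Fawkes and Evans [2023].

Draw a type $T\in\{0,1,*\}$ with probabilities $\frac{1-\tau}2,\frac{1-\tau}2,\tau$, and an independent uniform $\xi\in[0,1]$.

* If $T=j\in\{0,1\}$, set $J_z=j$ for all $z$, and draw $X_z$ from the normalization of $\rho_{z,j}$.
* If $T=*$, set $J_z=\mathbf 1\{\xi\le\theta_z\}$ for $z\ne z_0$ and $J_{z_0}=\mathbf 1\{\xi>1-\theta_{z_0}\}$. Draw $X_z$ from the normalization of $\nu_{z,J_z}$.

The $X_z$ are drawn independently given $(T,\xi)$. If a measure to be normalized is zero, use a fixed point of $A_{J_z}$ instead.

Let $U=(T,\xi,X_1,\dots,X_k)$ and $f(z,U)=X_z$. Given $U$, draw $Z$ from $a$ if $T=*$, and otherwise from
$$b'=\frac{(1-t)b+2\gamma a}{1-\tau}.$$
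The vector $b'$ is needed only if $\tau<1$. It is then a convex combination of $a$ and $b$, so $e(U)\in K$.

For $j\in\{0,1\}$, we have $P(T=j,Z=z)=c_z$, which is the mass of $\rho_{z,j}$. Likewise, $P(T=*,J_z=j,Z=z)$ is the mass of $\nu_{z,j}$. Therefore
$$P(X\in\cdot\,,Z=z)=\sum_j(\rho_{z,j}+\nu_{z,j})=\mu_z,$$
and the SCM lies in $\mathcal M(\mu,K)$.

*Step 3: the representation.* Let $\Gamma=\mathbf 1_A$, so that $\Gamma(X(z))=J_z$ and $D_\Gamma\subseteq\{T=*\}$. By (1) and (5),
$$L_q(\Gamma)\le\sum_z\int h_z(x)\,r(x,z)\,d\mu_z\le\delta.$$
Fix $z\ne z_0$. Given $T=*$, the bits $J_z$ and $J_{z_0}$ agree with probability $|\theta_z+\theta_{z_0}-1|$. By (6),
$$V(\Gamma)\ge\tau-2\gamma=t-4\gamma.$$
This proves (c). Together with (a), it also proves the equality and attainment in (b).

In case (b), $\mu_z(A)=\pi_z/2$ for every $z$, so $\Gamma(X)\perp Z$. Every $\theta_z$ equals $1/2$, so the bits $J_z$ with $z\ne z_0$ coincide. Take their common value as the label. The bit $J_{z_0}$ differs from it exactly when $T=*$, which has probability $t$. ∎

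### A.2 Proof of Corollary 1

**(a) and (b).** We have $\Phi_z(m)=0$ if and only if $m\le\pi_z\varepsilon_z$. If $K=\{\pi\}$, the constraints in (2) become $t\le\varepsilon_z$ for every $z$.

If $K$ is the simplex, summing the constraints gives $t\le\sum_z\pi_z\varepsilon_z$. Equality holds for $ta_z=\pi_z\varepsilon_z$ and $(1-t)b_z=\pi_z(1-\varepsilon_z)$. This proves (a), and (b) follows from Theorem 1(b).

**(c).** For the MAP machine, $\sum_z\pi_z\varepsilon_z$ is the Bayes error. It is at most the error $1-\max_z\pi_z$ of the best constant guess. Theorem 1(a) gives the upper bound.

For the lower bound, fix $\theta\in(\max_z\pi_z,1)$. Let $X=(J,\xi)$, where $\xi$ is an independent uniform variable and
$$P(J=z\mid Z=z)=\theta,\qquad P(J=j\mid Z=z)=\frac{(1-\theta)\pi_j}{1-\pi_z}\quad(j\ne z).$$
Since $\pi_z<\theta$, we have $P(J=j,Z=z)<\theta\pi_j=P(J=j,Z=j)$ for $z\ne j$. The MAP guess is therefore $J$, and every miss rate equals $1-\theta$.

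Theorem 1(b) gives an unconfounded SCM with $L_{\rm MAP}=0$ and $V=1-\theta$. Its classifier has error $1-\theta$ under $do(Z=z_0)$ and training error $\pi_{z_0}(1-\theta)$. Now let $\theta\downarrow\max_z\pi_z$. ∎

### A.3 Proof of Proposition 1

The following lemma is used here and in the next two proofs. Let
$$M=\{z^{\rm MAP}(X(z))\ne z\text{ for every }z\in\operatorname{supp}\pi\}$$
be the event that every version of the unit is misread.

**Lemma 2.** *If $Z\perp U$, then $L_{\rm MAP}(\Gamma)\ge\pi_{\min}P(D_\Gamma\setminus M)$. Moreover, $L_{\rm MAP}(\Gamma)=0$ if and only if $P(D_\Gamma\setminus M)=0$.*

*Proof.* By (1) and independence,
$$L_{\rm MAP}(\Gamma)=E\Big[\mathbf 1_{D_\Gamma}\sum_z\pi_z\,r(X(z),z)\Big].$$
The weight $r(X(z),z)$ is at least $1$ if $z^{\rm MAP}(X(z))=z$, and is $0$ otherwise. ∎

We reduce from Subset Sum, with positive integers $w_1,\dots,w_n$ of total $S$ and a target $0<T<S$. After rescaling, all these numbers are multiples of $8$. Take a uniform prior and the following laws.

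| Input | $y_j$ ($j\le n$) | $v$ | $v'$ | $x_1$ | $x_2$ |
|---|---|---|---|---|---|
| $(S+3)P_1$ | $0$ | $T-2$ | $S-T+2$ | $2$ | $1$ |
| $(S+3)P_2$ | $w_j$ | $0$ | $0$ | $1$ | $2$ |

In every unconfounded SCM with this law, $M=\{X(1)=x_2,\ X(2)=x_1\}$ and $P(M)\le1/(S+3)$.

Suppose $L_{\rm MAP}(\Gamma)=0<V(\Gamma)$. By Lemma 2, $\Gamma(x_1)\ne\Gamma(x_2)$ and $D_\Gamma=M$ almost surely. For $A=\{x:\Gamma(x)=\Gamma(x_1)\}$, it follows that $P_2(A)-P_1(A)=P(M)$. Thus $(S+3)(P_2(A)-P_1(A))$ is an integer in $(0,1]$, so it equals $1$. According to which of $v,v'$ lie in $A$,
$$\sum_{y_j\in A}w_j\in\{2,\ T,\ S-T+4,\ S+2\}.$$
Only $T$ is a multiple of $8$, so the instance has a solution.

Conversely, suppose $\sum_{j\in I}w_j=T$, and let $A=\{x_1,v\}\cup\{y_j:j\in I\}$. Give the pair $(X(1),X(2))=(x_2,x_1)$ probability $1/(S+3)$. The remaining parts of $P_1$ and $P_2$ both put mass $T/(S+3)$ on $A$, and both put mass $(S-T+2)/(S+3)$ on $A^c$. Couple them within $A$ and within $A^c$, and take the resulting pair as the unit, independent of $Z$. Then $\Gamma=\mathbf 1_A$ has $D_\Gamma=M$, so $L_{\rm MAP}(\Gamma)=0<V(\Gamma)$. ∎

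### A.4 Proof of Theorem 2

Almost surely $p_z(X(z))>0$ for all $z$. We work on this event.

**The bound and sufficiency.** On $M$, the map $\varphi(z)=z^{\rm MAP}(X(z))$ sends $\operatorname{supp}\pi$ to itself and has no fixed point. It therefore has a cycle $C$ of length at least two. For $z\in C$,
$$\pi_{\varphi(z)}\,p_{\varphi(z)}(X(z))\ge\pi_z\,p_z(X(z))>0.$$
At the smallest element of $C$ we have $\varphi(z)>z$, so the tie-breaking rule makes the first inequality strict.

Multiplying over $C$ cancels the priors. Hence (3) fails for the permutation that equals $\varphi$ on $C$ and the identity elsewhere. This shows $M\subseteq N$, and Lemma 2 gives
$$V(\Gamma)\le P(M)+P(D_\Gamma\setminus M)\le P(N)+L_{\rm MAP}(\Gamma)/\pi_{\min}.$$
A padded mechanism has densities $p_z(x)/2$, so it has the same event $N$. Thus $P(N)=0$ suffices for every prior and every padding.

**Necessity.** Suppose $P(N)>0$. Decomposing permutations into cycles, we find distinct contexts $z_1,\dots,z_\ell$, with $\ell\ge2$ and $z_{\ell+1}=z_1$, for which the ratios
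$$\omega_i=p_{z_{i+1}}(X(z_i))\big/p_{z_i}(X(z_i))$$
have product greater than $1$ with positive probability.

Whenever that product exceeds $1$, there are positive rationals $c_i<\omega_i$ with $\prod_ic_i=1$. By countability, one fixed such vector gives the event $E=\{\omega_i>c_i\text{ for all }i\}$ positive probability.

Choose a prior on $\{z_1,\dots,z_\ell\}$ with $\pi_{z_{i+1}}=\pi_{z_i}/c_i$. This is consistent because $\prod_ic_i=1$. On $E$, context $z_{i+1}$ has a strictly larger posterior than $z_i$ at the input $X(z_i)$. Hence $E\subseteq M$.

Let $B$ be an independent fair bit, and pad with $B_z=B\oplus(\mathbf 1_E\,\mathbf 1\{z=z_1\})$. Each $B_z$ is uniform given $U$, so this is a padding. The representation that returns the added bit has $D_\Gamma=E$. By Lemma 2, $L_{\rm MAP}(\Gamma)=0<V(\Gamma)$. ∎

**The Gumbel-max SCM.** Here $\mathcal X$ is finite, $U=(G_x)_x$ consists of independent standard Gumbel variables, and $X(z)$ maximizes $p_z(x)e^{G_x}$. Therefore
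$$p_{\sigma(z)}(X(z))\,e^{G_{X(z)}}\le p_{\sigma(z)}(X(\sigma(z)))\,e^{G_{X(\sigma(z))}}.$$
Multiplying over $z$ cancels the exponentials and gives (3).

### A.5 Proof of Theorem 3

We have $p_z(x)=g(x-s_z)$, where in case (i) we set $g=0$ off the integers.

**Statement 2 implies statement 1.** We have $g\le G$ everywhere in case (i) and almost everywhere in case (ii). For each permutation $\sigma$, the $k$ points $U+s_z-s_{\sigma(z)}$ have mean $U$. By log-concavity, almost surely
$$\prod_zg(U+s_z-s_{\sigma(z)})\le\prod_zG(U+s_z-s_{\sigma(z)})\le G(U)^k=g(U)^k.$$
This is (3). Theorem 2 now gives statement 1 and the bound on $V$.

**Statement 1 implies statement 2, case (i).** Interpolate $\log g$ linearly between consecutive support points, and set the interpolant to $-\infty$ outside the convex hull of the support. If it is concave, its exponential is the required $G$.

Otherwise there are consecutive support points $a<u<b$ such that $\log g(u)$ lies strictly below the chord from $a$ to $b$. Let $\theta$ be the slope of this chord, and put $\tilde g(v)=g(v)e^{-\theta v}$. Then
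$$\tilde g(a)=\tilde g(b)>\tilde g(u).$$

Take $k=b-a$ contexts with shifts $0,\dots,k-1$, and give shift $s$ a prior proportional to $e^{\theta s}$. The joint probability of shift $s$ and noise $v$ is proportional to $e^{\theta(s+v)}\tilde g(v)$. Given $x$, the MAP machine therefore selects a decomposition $x=s+v$ with the largest $\tilde g(v)$.

The versions of the units $a$ and $b$ together cover $\{a,\dots,b+k-1\}$. This set contains every version of $u$, so $\{U=u\}\subseteq M$.

Let $\Gamma(x)=\mathbf 1\{x\ge b\}$. For an integer $v$, it is nonconstant on $\{v,\dots,v+k-1\}$ exactly when $a<v<b$. Hence $D_\Gamma=\{U=u\}$ almost surely. By Lemma 2, $L_{\rm MAP}(\Gamma)=0$, while $V(\Gamma)=g(u)>0$. This contradicts statement 1.

**Statement 1 implies statement 2, case (ii).**

*Step 1: a midpoint inequality.* We claim that for every $s\in\mathbb R^n$,
$$g(u)^2\ge g(u-s)\,g(u+s)\quad\text{for almost every }u.\tag{7}$$
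Suppose (7) fails for some $s$, necessarily nonzero. Wherever it fails, $g(u\pm s)>0$, and so $g(u)>0$ by convexity of $\{g>0\}$. By countability, there are a rational $\rho>0$ and an integer $c$ such that
$$E=\Big\{u:\ g(u\pm s)>0,\ \ \frac{g(u)}{g(u-s)}<\rho<\frac{g(u+s)}{g(u)},\ \ c\le\frac{\langle u,s\rangle}{|s|^2}<c+1\Big\}$$
has positive Lebesgue measure. Since $g>0$ on $E$, we have $P(U\in E)>0$.

Take two contexts with shifts $0$ and $s$, and with $\pi_2/\pi_1=\rho$. For $u\in E$,
$$\pi_1g(u)<\pi_2g(u-s),\qquad\pi_2g(u)<\pi_1g(u+s).$$
The machine thus guesses context 2 at $X(1)=u$ and context 1 at $X(2)=u+s$. Hence $\{U\in E\}\subseteq M$.

The translates $E+js$, for $j\ge0$, lie in disjoint slabs. With $A=\bigcup_{j\ge1}(E+js)$, we therefore have
$$\mathbf 1_A(u+s)-\mathbf 1_A(u)=\mathbf 1_E(u).$$
So $\Gamma=\mathbf 1_A$ has $D_\Gamma=\{U\in E\}$. By Lemma 2, this contradicts statement 1, and (7) follows.

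*Step 2: a log-concave version of $g$.* Let $\Lambda$ be the set of Lebesgue points of $g$. Suppose $x$, $y$ and $m=(x+y)/2$ lie in $\Lambda$. By (7), $g(m+h)^2\ge g(x+h)g(y+h)$ for almost every $h$. The function $g$ is approximately continuous at all three points. Letting $h\to0$ through a set of density one gives $g(m)^2\ge g(x)g(y)$.

Put $g_-=g\mathbf 1_\Lambda$, and let $g_+$ equal $g$ on $\Lambda$ and $+\infty$ elsewhere. Both equal $g$ almost everywhere, and
$$g_+\big(\tfrac{x+y}2\big)^2\ge g_-(x)\,g_-(y)\quad\text{for all }x,y.$$

Let $\phi_j$ be the centered Gaussian density with covariance $I/j$, which is log-concave. For fixed $v,w$, apply the Prékopa–Leindler inequality to
$$F_0(x)=g_-(x)\phi_j(v-x),\quad F_1(y)=g_-(y)\phi_j(w-y),\quad H(m)=g_+(m)\,\phi_j\big(\tfrac{v+w}2-m\big).$$
It shows that $G_j=g*\phi_j$ satisfies $G_j(\frac{v+w}2)^2\ge G_j(v)G_j(w)$. Since $G_j$ is positive and continuous, it is log-concave.

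We have $G_j\to g$ on $\Lambda$, so $G=\liminf_jG_j$ equals $g$ almost everywhere. If $G(x)=\infty$ at some point, then $G(\frac{x+y}2)=\infty$ for every $y$ with $G(y)>0$. These midpoints form a set of positive measure, which is impossible. Hence $G$ is finite, and the log-concavity inequality passes to the lower limit. ∎

### A.6 Proof of Theorem 4

**(a).** For an anchored machine, $r(X,Z)\ge1$ almost surely on $\{Z=z_0\}$. By (1),
$$L_q(\Gamma)\ge P(D_\Gamma,Z=z_0)=E\big[\mathbf 1_{D_\Gamma}P(Z=z_0\mid U)\big].$$
This gives the stated bound, and shows that $L_q=0$ implies $V=0$ under the positivity assumption. The converse follows from (1).

**(b).** Posterior sampling has $r(X,Z)=1$ almost surely. Hence $L_q=V$, $\Phi_z(m)=m$ and $\beta(q,\delta)=\delta$.

For an arbitrary machine, take $a=b=\pi$ in (2). The constraint becomes $\Psi(t)\le\delta$, where
$$\Psi(t)=\int_0^t\sum_z\pi_zR_z(s)\,ds.$$
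The function $\Psi$ is continuous and convex, with $\Psi(0)=0$ and $\Psi(1)=E[r(X,Z)]=1$. Thus $\Psi(\delta)\le\delta$, which gives $\beta(q,\delta)\ge\delta$.

Suppose $\beta(q,\delta)=\delta$. Then $\Psi(\delta)=\delta$, since otherwise a slightly larger $t$ would be feasible. A convex function that meets its chord at an interior point is linear, so $\sum_z\pi_zR_z$ is constant almost everywhere. Each $R_z$ is nondecreasing, so each equals a constant $c_z$ almost everywhere.

It follows that $q(z\mid X)=c_z\,p(z\mid X)$ almost surely. Summing over $z$ and integrating over an arbitrary measurable set of inputs gives
$$\sum_zc_z\pi_zP_z=\sum_z\pi_zP_z.$$
If the $P_z$ are linearly independent, every $c_z$ equals $1$, and $q$ is posterior sampling. ∎
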